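\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Posterior Optimality for E-values with Arbitrary Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sequential test of a composite null against a composite alternative that carries a prior. Tuynman and Mathieu showed that one test supermartingale has the largest expected logarithm at all stopping times simultaneously. It is the product of the likelihood ratios between the posterior predictive distributions and their projections onto the null.

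We give a short, self-contained proof of this theorem in its full generality. Validity follows from Fatou's lemma and optimality from the cancellation of a density, so the theory of growth rate optimal e-values is not needed. The proof also gives uniqueness. We then show that an optimal process exists even when the projections do not.
\end{abstract}

\section{Introduction}

A pollster rarely knows when a poll will end. The budget may run out, or the answer may become clear sooner than planned. It is therefore useful to gather evidence in a way that is best whenever the poll stops. \citet{TM} found such a way. They put a prior $\pi$ on the alternative, and score a test supermartingale $S$, at horizon $t$ and stopping time $\tau$, by
\[
G_t(S,\pi,\tau)=\E_{\phi\sim\pi}\,\E_{\phi}\big[\log S_{t\wedge\tau}\big].
\]
Their main result \citep[Theorem 2]{TM} is that a single process, the Posterior Optimal E-value (POE), maximises all these scores. At each step, it is multiplied by $q/r$, where $q$ is the posterior predictive density and $r$ is the mixture of null densities closest to $q$ in Kullback--Leibler divergence.

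The purpose of this article is to prove this result directly. The original proof differentiates the divergence under the integral sign to obtain validity. It then calls the theorem of \citet{GHK} on Growth Rate Optimal (GRO) e-values to show that each factor is log-optimal, and adds up the resulting inequalities. We never establish one-step log-optimality. When a competitor is divided by POE, the density $q$ cancels against the law of the next observation, and what remains is the definition of a test supermartingale. That $r$ is a minimiser matters only for validity, for which the limit $n\log(1+z/n)\to z$ is enough.

We first describe the testing problem, and then give the proof. Finally, we show that a POE exists whether or not the closest mixture $r$ does. This last part goes beyond the original theorem and is not used in our proof of it.

\paragraph{Prior works on reverse information projections}
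The inequality $\int pq/r\le1$ for every null density $p$ is due to \citet[Theorem 4.3]{Li}. \citet[Theorem 1]{GHK} deduced from it that $q/r$ is the log-optimal e-variable, and \citet{LGH} and \citet{LRR} removed assumptions from that result. For Bernoulli data, products of such ratios built from a posterior were used by \citet{TG}.

\paragraph{Prior works in log-optimal investment}
Comparing two wealth processes through their ratio is the idea of the numeraire portfolio; see \citet[Theorems 2 and 4]{BC} and \citet{Long}. Our Lemma~\ref{lem:fatou} is the first-order condition of that theory. Its proof is the Fatou argument of \citet[Proposition 2.4 and Theorem 3.6]{LRR}, rescaled to make the integrand nonnegative.

\paragraph{Prior works on optimality at stopping times}
For a simple null, the likelihood ratio is log-optimal at every stopping time \citep{KG}. The cancellation that we use is the change of measure behind this fact; see also \citet{WR} for composite nulls. \citet[Section 3.2]{RRLK} observed that a test supermartingale stays a supermartingale when the null law is switched according to the past.

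Apart from \citet{TM}, the closest work is \citet[Section 4.2]{Ramdas}. It starts from factors assumed to be valid and conditionally log-optimal, and obtains a ratio supermartingale by perturbing them. Combined with the GRO theorem, which supplies such factors, it yields a second proof of the optimality of POE. We keep the ratio supermartingale, and dispense with both the GRO theorem and the perturbation of the factors. The tools are thus classical, and our contribution is the shorter route through them.

\section{Statistical test with a prior on the alternative}

\subsection{The model}

Let $\Phi_0$ and $\Phi_1$ be non-empty measurable parameter sets, with no convexity or other structure. The distributions $P_\phi$, $\phi\in\Phi_0\cup\Phi_1$, live on an arbitrary sample space and have densities $p_\phi(x)$, jointly measurable in $(\phi,x)$, with respect to a $\sigma$-finite measure $\mu$. Throughout, we make the assumption of \citet[Theorem 2]{TM}:
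\begin{equation}\label{eq:kl}
\KL(P_\phi,P_\psi)<\infty\qquad\text{for all }\phi,\psi\in\Phi_0\cup\Phi_1 .
\end{equation}
We only use it to know that the $P_\phi$ have the same null sets. Taking one of them as $\mu$, we may suppose that $0<p_\phi<\infty$. For a prior $W$, we write $p_W=\int p_\phi\dd W(\phi)$, and we identify distributions with their densities.

The data are $X^1,X^2,\dots$, with $X^{:t}=(X^1,\dots,X^t)$ and $\F_t=\sigma(X^{:t})$. Under $\E_\phi$, they are i.i.d.\ with law $P_\phi$. Fix any prior $\pi$ on $\Phi_1$, and let $\Q$ be the law of the data when $\phi$ is first drawn from $\pi$. On each $\F_t$, all these laws have the same null sets, so ``almost surely'' is unambiguous. By Bayes' formula, the conditional density of $X^t$ given $\F_{t-1}$ under $\Q$ is
\[
q_t:=p_{W_{1,t}},\qquad\text{where}\quad W_{1,t}(\mathrm{d}\phi)\propto\prod_{i<t}p_\phi(X^i)\,\pi(\mathrm{d}\phi)
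\]
is the posterior.

\subsection{Test supermartingales and posterior optimality}

\begin{definition}[Test supermartingale]
A nonnegative adapted process $S$ with $S_0\le1$ is a test supermartingale if, for all $t\ge1$ and $\phi\in\Phi_0$, almost surely,
\begin{equation}\label{eq:test}
\E_\phi[S_t\mid\F_{t-1}]=\int S_t\,p_\phi\dd\mu\le S_{t-1}.
\end{equation}
\end{definition}

Here and below, integrals against $\mu$ are over the last observation, with the past held fixed. The exceptional null set in \eqref{eq:test} can be taken to be the same for all $\phi$. This is obvious for discrete data, and we check the general case in Appendix~\ref{app:null}.

The score of $S$ is $G_t(S,\pi,\tau)=\E_\Q[\log S_{t\wedge\tau}]$, read as $-\infty$ if the negative part is not integrable.

\begin{definition}[POE, from \citealp{TM}]
A test supermartingale $E$ is a POE for $\pi$ when $G_t(S,\pi,\tau)\le G_t(E,\pi,\tau)$ holds for all test supermartingales $S$, horizons $t$ and stopping times $\tau$.
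\end{definition}

\section{The POE e-value}

\subsection{An elementary inequality}

\begin{lemma}[First-order condition]\label{lem:fatou}
Let $Z$ be a nonnegative random variable such that $\E\big[\log\frac{n+Z}{n+1}\big]\le0$ for every integer $n\ge1$. Then $\E[Z]\le1$.
\end{lemma}

\begin{proof}
The hypothesis gives $\E[n\log(1+Z/n)]\le n\log(1+1/n)\le1$. The integrand is nonnegative and tends to $Z$, so Fatou's lemma applies.
\end{proof}

\subsection{The product formula}

With $\mathcal W_0$ the set of priors on $\Phi_0$, define the projection of $q_t$ onto the null by
\begin{equation}\label{eq:proj}
W_{0,t}\in\argmin_{W\in\mathcal W_0}\KL(q_t,p_W),\qquad r_t:=p_{W_{0,t}}.
\end{equation}
We read \eqref{eq:proj} as \citet{TM} do. The minimum is finite, which is the standing convention stated after their Theorem 1. It is attained, with $r_t$ measurable in the past and the current observation, which is what makes the formula below meaningful. We return to these conventions in Section~\ref{sec:exist}.

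\begin{theorem}[Product formula for POE; \citealp{TM}]\label{th:poe}
The POE for $\pi$ exists, is almost surely unique, and is given by
\[
E_t=\prod_{i=1}^t\frac{q_i(X^i)}{r_i(X^i)},\qquad E_0=1.
\]
\end{theorem}

\begin{proof}
\emph{Validity.} Fix the past and $\phi\in\Phi_0$. The prior $(nW_{0,t}+\delta_\phi)/(n+1)$ is a candidate in \eqref{eq:proj}. Since the minimum is finite,
\[
\int q_t\log\frac{n+p_\phi/r_t}{n+1}\dd\mu
=\KL(q_t,r_t)-\KL\Big(q_t,\frac{nr_t+p_\phi}{n+1}\Big)\le0 .
\]
Lemma~\ref{lem:fatou}, applied to $Z=p_\phi/r_t$ under $q_t$, gives $\int(q_t/r_t)\,p_\phi\dd\mu\le1$. Hence $E$ satisfies \eqref{eq:test}.

\medskip\noindent
\emph{Optimality.} Let $S$ be a test supermartingale. Averaging \eqref{eq:test} over $\phi\sim W_{0,t}$ gives $\int S_t\,r_t\dd\mu\le S_{t-1}$, so
\begin{equation}\label{eq:cancel}
\E_\Q\Big[\frac{S_t}{E_t}\,\Big|\,\F_{t-1}\Big]
=\frac1{E_{t-1}}\int S_t\,\frac{r_t}{q_t}\,q_t\dd\mu\le\frac{S_{t-1}}{E_{t-1}} .
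\end{equation}
By optional stopping at the bounded time $\sigma=t\wedge\tau$, we get $\E_\Q[S_\sigma/E_\sigma]\le1$. Now $\log x\le x-1$ gives
\begin{equation}\label{eq:tangent}
\log S_\sigma\le\log E_\sigma+\Big(\frac{S_\sigma}{E_\sigma}-1\Big).
\end{equation}
The case $S\equiv1$ shows that $\log E_\sigma$ has an integrable lower bound. We may therefore take expectations in \eqref{eq:tangent}, and $G_t(S,\pi,\tau)\le G_t(E,\pi,\tau)$. Thus $E$ is a POE.

\medskip\noindent
\emph{Uniqueness.} The stopping time $\tau_n=\inf\{s\ge0:\KL(q_{s+1},r_{s+1})>n\}$ satisfies $G_t(E,\pi,\tau_n)\le nt$, since the $i$-th increment of $\log E$ has conditional mean $\KL(q_i,r_i)$. Another POE $S$ has the same finite score, which forces almost sure equality in \eqref{eq:tangent} at $\sigma=t\wedge\tau_n$, that is, $S_\sigma=E_\sigma$. Almost surely, $\sigma=t$ for $n$ large enough.
\end{proof}

The first two steps replace the whole proof in \citet[Appendix D]{TM}, including the GRO theorem on which it rests. The third step is an addition, as uniqueness is not argued there.

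Note that \eqref{eq:cancel} holds for any null mixtures $r_t$ chosen from the past. This is useful for finitely supported data, where \citet{TM} approximate the projection by a Frank--Wolfe algorithm. Given approximate projections $r_i$, divide the $i$-th factor by $c_i=\sup_{\phi\in\Phi_0}\int p_\phi\,q_i/r_i\dd\mu$. The product is then a test supermartingale, and by the optimality step its score is within $\E_\Q[\sum_{i\le t\wedge\tau}\log c_i]$ of the best one.

\section{POE without a projection}\label{sec:exist}

The conventions attached to \eqref{eq:proj} hold automatically for the multivariate Bernoulli model of preference voting, with parameters in $(0,1)^D$ and $\Phi_0$ compact. In general, they do not follow from \eqref{eq:kl}. If the minimum is not attained, there is no formula to prove. If it is infinite, every prior is a minimiser, and the formula can be false.

\begin{example}
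Let $P_\phi=\mathcal N(\phi,1)$, $\Phi_0=\{-1,0\}$ and $\Phi_1=[1,\infty)$, and let $\pi$ have density $\phi^{-2}$. Then \eqref{eq:kl} holds. The function $x^2$ is not integrable under $q_1$, whereas $e^{x^2/4}$ is integrable under every null mixture. By the Donsker--Varadhan inequality, $\KL(q_1,p_W)=\infty$ for all $W\in\mathcal W_0$. So $\delta_{-1}$ is a minimiser, and yet $\E_0[q_1/p_{-1}]=\int e^{\phi+1}\dd\pi(\phi)>1$.
\end{example}

The existence of a POE, however, needs none of these conventions.

\begin{theorem}[Existence of POE, general case]\label{th:exist}
Under assumption \eqref{eq:kl} alone, every prior $\pi$ on $\Phi_1$ admits a POE.
\end{theorem}

We prove this in Appendix~\ref{app:exist}. Lemma~\ref{lem:fatou} handles finitely many competitors, and weak compactness in $L^2$ then handles all of them at once. No measurable selection is required.

\section{Conclusion and future work}

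The theorem of Tuynman and Mathieu rests on two separate facts. A product of ratios $q_t/r_t$ scores at least as well as every test supermartingale, whichever null mixtures $r_t$ are used. It is itself a test supermartingale when these mixtures are the projections. Each fact takes one computation.

We have not revisited the concentration and sample size results of \citet{TM}. Moreover, Theorem~\ref{th:exist} is not constructive. When all the divergences in \eqref{eq:proj} are infinite, can the optimal process still be approximated by an algorithm of Frank--Wolfe type, and at what rate?

\appendix

\section{Proof of Theorem \ref{th:exist}}\label{app:exist}

\subsection{An auxiliary lemma}

The following statement is known: it is the existence of a numeraire, see \citet{Kardaras} and \citet[Theorem 2.6]{LRR}. The latter proof approximates the logarithm by bounded utilities and applies a Koml\'os-type lemma twice. We use instead a reduction to finite dimension, in the manner that is classical for variational inequalities \citep{HS}. See \citet{Zitkovic} for finite intersection arguments on convex sets of random variables.

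\begin{lemma}[Existence of a numeraire]\label{lem:num}
On a probability space, let $\cC$ be a convex set of almost surely finite nonnegative random variables, with $1\in\cC$. Assume that $0\le e'\le e\in\cC$ implies $e'\in\cC$, and that every almost sure limit in $[0,\infty]$ of a sequence in $\cC$ belongs to $\cC$. Then some positive $e^\star\in\cC$ satisfies $\E[e/e^\star]\le1$ for all $e\in\cC$.
\end{lemma}

\begin{proof}
First take finitely many $e_1,\dots,e_m\in\cC$, with $e_1=1$. On the probability simplex, the function
\[
w\longmapsto\E\Big[\log\frac{\sum_iw_ie_i}{\sum_ie_i}\Big]
\]
is upper semicontinuous by Fatou's lemma, since the integrand is nonpositive. It equals $-\log m$ at the centre, so it attains a finite maximum at some $w$. Then $u=\sum_iw_ie_i$ is almost surely positive and belongs to $\cC$. Comparing $u$ with $(nu+e_i)/(n+1)$ gives $\E\big[\log\frac{n+e_i/u}{n+1}\big]\le0$. By Lemma~\ref{lem:fatou}, $\E[e_i/u]\le1$ for every $i$.

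Now, for $e\in\cC$, let
\[
K_e=\big\{Y\in L^2:\ Y>0,\ Y^{-2}\in\cC,\ \E[eY^2]\le1\big\}.
\]
This set is convex, because $y^2$ and $y^{-2}$ are convex on $(0,\infty)$, and $\cC$ is convex and closed downwards. It is closed in $L^2$: pass to an almost surely convergent subsequence, then use the assumption on limits and Fatou's lemma. Hence every $K_e$ is weakly closed, and $K_1$, being bounded, is weakly compact. By the first paragraph, $u^{-1/2}\in K_{e_1}\cap\dots\cap K_{e_m}$. The sets $K_1\cap K_e$ thus have the finite intersection property, so they share a point $Y$. Take $e^\star=Y^{-2}$.
\end{proof}

\subsection{Construction of the process}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Let $\cC_t$ be the set of nonnegative $\F_t$-measurable variables $e$ such that $\E_\phi[e\mid\F_{t-1}]\le1$ almost surely for each $\phi\in\Phi_0$. It satisfies the assumptions of Lemma~\ref{lem:num} under $\Q$, by the conditional Fatou lemma and because all our laws have the same null sets on $\F_t$. Let $e_t^\star$ be given by that lemma. Then $E_t=\prod_{i\le t}e_i^\star$ is a positive test supermartingale.

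Let $S$ be any test supermartingale. Set $e=S_t/S_{t-1}$, with $e=0$ on $\{S_{t-1}=0\}$, where $S_t$ vanishes almost surely. For every $A\in\F_{t-1}$, the variable $e\ind_A+e_t^\star\ind_{A^c}$ belongs to $\cC_t$, so
\[
\E_\Q[\ind_A\,e/e_t^\star]+\Q(A^c)\le1 .
\]
This says that $\E_\Q[e/e_t^\star\mid\F_{t-1}]\le1$, so $S/E$ is a supermartingale under $\Q$. Optional stopping and \eqref{eq:tangent} show, as in the proof of Theorem~\ref{th:poe}, that $E$ is a POE.
\end{proof}

\section{The null set in Equation \eqref{eq:test}}\label{app:null}

A jointly measurable real function is measurable with respect to the $\sigma$-field generated by countably many rectangles. All the $p_\phi$ are therefore measurable for one countably generated $\sigma$-field on the sample space, and they form a separable subset of $L^1(\mu)$. Choose a countable subset of $\Phi_0$ whose densities are dense among the null densities. Outside a single null set of pasts, \eqref{eq:test} holds for all parameters in this subset. Every null density is a $\mu$-almost everywhere limit of densities from the subset. For the same pasts, Fatou's lemma then gives \eqref{eq:test} for all $\phi\in\Phi_0$.

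\end{document}
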